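# Safe shrinking for the precedence constrained knapsack problem: A sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Espinoza, Goycoolea and Moreno showed that, given a fractional point with $k$ break-points, an instance of the precedence constrained knapsack problem can be shrunk to at most $2^k-1$ nodes without changing the maximum $\ell_1$-normalized violation of a valid inequality. We study how much further one can shrink if the violation may change by a fixed additive amount $\varepsilon$. We prove that polynomially many nodes in $k$ suffice for all instances if and only if $\varepsilon>3-2\sqrt2$. Below this threshold, $\exp(k^{\Omega(1/\log\log k)})$ nodes can be necessary, even with unit weights and at a vertex of the linear relaxation. For every fixed $\varepsilon>0$, $2^{o(k)}$ nodes suffice. As $\varepsilon$ tends to zero, the growth rate is tied in both directions to the Ruzsa–Szemerédi problem on induced matchings of linear size. The lower bounds are unconditional, and the upper bounds are existence results.

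*Keywords:* Shrinking; Precedence-constrained knapsack problem; Separation problem; Induced matchings

## 1. Introduction

Let $G=(V,A)$ be a directed graph with node weights $a\in\mathbb Z_+^V$, and let $b\in\mathbb Z_+$. The precedence constrained knapsack problem (PCKP) asks for the maximum of a linear function over the integer points of

$$P(G,a,b)=\{x\in[0,1]^V:\ ax\le b,\ \ x_i\le x_j\ \ \forall (i,j)\in A\}.$$

The problem occurs inside very large scheduling models, notably in open pit mining. Its valid inequalities have been studied by Boyd [3], Park and Park [13], van de Leensel et al. [15] and Boland et al. [2].

On large instances it is useful to contract sets of nodes before searching for cuts. Safe rules for doing so were developed by Padberg and Rinaldi [12] for the traveling salesman problem, and by Kobeaga et al. [10] for other cycle problems. Those rules preserve the existence of a violated inequality. For PCKP, Espinoza, Goycoolea and Moreno [5] obtained more. They measure the violation of $\alpha x\le\beta$ at a point $x^*$ by $(\alpha x^*-\beta)/\|\alpha\|_1$, and they construct a *canonical partition* whose contraction preserves the maximum violation exactly. If $x^*$ has $k$ *break-points*, this partition has at most $2^k-1$ classes, however large $G$ is. We are not aware of a published improvement of this bound, or of a lower bound for other shrinking rules.

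In this article we ask whether a small loss of accuracy allows a much smaller graph. Let $N(k,\varepsilon)$ be the number of classes needed, in the worst case, to preserve the maximum violation up to an additive error $\varepsilon$. Put

$$\varepsilon^*=3-2\sqrt2=0.1715\ldots$$

For fixed $\varepsilon$ and large $k$ we prove the following bounds.

| Tolerance | Lower bound on $N(k,\varepsilon)$ | Upper bound on $N(k,\varepsilon)$ |
|---|---|---|
| $0<\varepsilon<\varepsilon^*$ | $\exp(k^{\Omega(1/\log\log k)})$ | $2^{o(k)}$ |
| $\varepsilon=\varepsilon^*$ | $k^{\omega(1)}$ | $2^{o(k)}$ |
| $\varepsilon=\varepsilon^*+\eta$, $\eta>0$ | $k^{\Omega(1/(\eta\log(1/\eta)))}$ if $\eta\le 1/200$ | $(2k)^{1+1/(2\eta^2)}$ |

In the instances behind the first lower bound, no valid inequality is violated by more than a prescribed small constant. Yet every shrinking to fewer nodes than the bound creates an inequality with violation almost $\varepsilon^*$. This holds regardless of the time spent choosing the partition.

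We do not close the gap in the first row. We show instead that, as $\varepsilon\to0$, the growth exponent of $\log N(k,\varepsilon)$ equals that of the Ruzsa–Szemerédi problem on induced matchings of linear size [7,14]. The closest result of this kind that we know is the equivalence of Goel, Kapralov and Khanna [8] between that problem and sparse matching covers.

Section 2 contains definitions and background. Sections 3 and 4 treat tolerances above and below $\varepsilon^*$. Section 5 establishes the connection with induced matchings. Section 6 combines the two lower-bound constructions to settle the case $\varepsilon=\varepsilon^*$.

## 2. Definitions, assumptions, and background

**Definition 1.** A set $C\subseteq V$ is a *closure* if $i\in C$ and $(i,j)\in A$ imply $j\in C$. It is *feasible* if $a(C)\le b$. We write $cl(F)$ for the smallest closure containing $F$. As in [5], an *instance* $(G,a,b)$ must satisfy the following working assumptions: $G$ is acyclic and transitive, and $a(cl(i))\le b<a(V)$ for all $i\in V$.

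A directed graph is *two-level* if every arc goes from a source to a sink. Such a graph is acyclic and transitive.

**Definition 2** ([5]). Let $x^*$ satisfy the precedence constraints. A node $j$ is a *break-point* if $x_i^*<x_j^*$ for every arc $(i,j)$. Let $B[x^*]$ be the set of break-points, and let $B[x^*,i]=\{j\in B[x^*]: i\in cl(j)\}$.

By following tight arcs backwards from a node $i$, we reach a break-point $j(i)\in B[x^*,i]$ with

$$x_i^*=x_{j(i)}^*=\max\{x_j^*: j\in B[x^*,i]\}.\tag{1}$$

**Definition 3.** Let $x^*\in P(G,a,b)$. Its *violation* $v$ is the maximum of $(\alpha x^*-\beta)/\|\alpha\|_1$ over all inequalities $\alpha x\le\beta$ valid for the integer points. We set $v=0$ if no such inequality is violated.

A partition $\mathcal S$ of $V$ is *compatible* if $x^*$ is constant on each class. *Shrinking* $\mathcal S$ contracts each class to one node, which receives the total weight of the class and its common value of $x^*$. We denote the violation of the resulting point in the shrunken problem by $v(\mathcal S)$. The shrunken problem need not satisfy the working assumptions.

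**Definition 4.** A compatible partition is *$\varepsilon$-safe* if $|v(\mathcal S)-v|\le\varepsilon$. We let $N(k,\varepsilon)$ be the least $N$ such that, for every instance and every $x^*\in P(G,a,b)$ with at most $k$ break-points, some $\varepsilon$-safe partition has at most $N$ classes.

It is convenient to work with a dual description. A closure *respects* $\mathcal S$ if it is a union of classes. The *error* of a random closure $C$ is $\max_i|\Pr[i\in C]-x_i^*|$.

**Proposition 5.** *The violation $v$ is the least error of a random feasible closure. For compatible $\mathcal S$, the number $v(\mathcal S)$ is the least error of a random feasible closure that respects $\mathcal S$. In particular, $v(\mathcal S)\ge v$.*

**Proof.** Let $P_I$ be the integer hull. By the minimax theorem,

$$v=\max_{\|\alpha\|_1\le1}\ \min_{y\in P_I}\alpha(x^*-y)=\min_{y\in P_I}\|x^*-y\|_\infty .$$

The points of $P_I$ are the vectors of marginals of random feasible closures. The same argument applies to the shrunken problem, whose integer points correspond to the feasible closures that respect $\mathcal S$. □

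Suppose that a maximally violated cut of the shrunken problem can be converted, by any method, into a valid inequality of the original problem with a loss of at most $\varepsilon$ in violation. Then $\mathcal S$ is $\varepsilon$-safe. Our lower bounds therefore do not depend on how cuts are mapped back.

**Theorem 6** (Espinoza et al. [5, Sections 3 and 4]). *The canonical partition, which groups the nodes $i$ according to $B[x^*,i]$, is $0$-safe. Hence $N(k,0)\le2^k-1$.*

**Remark.** Equality holds for $k\ge2$. Take as nodes the nonempty subsets $T$ of $[k]=\{1,\dots,k\}$, with arcs $(\{j\},T)$ for $j\in T$ and $|T|\ge2$. Use unit weights, $b=2^{k-1}$ and $x^*\equiv1/2$. A uniform choice among $\emptyset$ and the closures $cl(\{j\})$ shows that $v<1/2$. So in a $0$-safe partition, each node $\{j\}$ lies in a feasible closure respecting the partition. This closure must be $cl(\{j\})$, and these $k$ closures separate all nodes.

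**Definition 7.** A matching in a graph is *induced* if no other edge has both ends among the vertices it covers. For $0<\gamma\le1$, let $RS(n,\gamma)$ be the largest $t$ such that some bipartite graph with $n$ vertices on each side is the edge-disjoint union of $t$ induced matchings with $\lceil\gamma n\rceil$ edges each.

Clearly $1\le RS(n,\gamma)\le n/\gamma$. If edges are deleted from such a graph, what remains of each matching is still induced.

**Theorem 8.**

(a) (Ruzsa and Szemerédi [14]) *For fixed $\gamma>0$, $RS(n,\gamma)=o(n)$.*

(b) (Fischer et al. [6], Goel et al. [8]; see also [7]) *For fixed $\gamma<1/2$, $RS(n,\gamma)\ge n^{\Omega(1/\log\log n)}$.*

We use two forms of Hoeffding's inequality [9]. The average of $m$ independent copies of a $[0,1]$-valued variable exceeds its mean by $\eta$ with probability at most $e^{-2\eta^2m}$, and the same holds for the lower tail. If $Y_l$ are independent, have mean zero and satisfy $|Y_l|\le c_l$, then $\Pr[\sum Y_l\ge\eta]\le\exp(-\eta^2/(2\sum c_l^2))$. The use of sampling to sparsify a convex combination follows Althöfer [1] and Lipton and Young [11].

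Throughout, $p=\sqrt2-1$. Note that

$$p^2=\varepsilon^*,\qquad \frac{1-p}{1+p}=p,\qquad \varepsilon^*-\frac{x(1-x)}{1+x}=\frac{(x-p)^2}{1+x}\ge0\quad(0\le x\le1).\tag{2}$$

## 3. Shrinking above the threshold

A short list of closures gives a small partition.

**Lemma 9.** *Suppose $x^*$ has at most $k$ break-points. Let $D_1,\dots,D_m$ be feasible closures such that a uniformly chosen one has error at most $v+\varepsilon$. Then there is an $\varepsilon$-safe partition with at most $k2^m$ classes.*

**Proof.** Group the nodes by their value of $x^*$ and their membership in $D_1,\dots,D_m$. By (1), $x^*$ takes at most $k$ values. Now apply Proposition 5. □

Sampling $O(\log k)$ closures controls the marginals of the break-points. The difficulty is that other nodes may then be covered too often. We limit their coverage by discarding some of the sampled break-points.

**Theorem 10.** *For all $k\ge1$ and $\eta>0$, we have $N(k,\varepsilon^*+\eta)\le(2k)^{1+1/(2\eta^2)}$.*

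**Proof.** Put $\lambda_i=2x_i^*/(1+x_i^*)\in[0,1]$. This is increasing in $x_i^*$, and (2) gives

$$\lambda_i-x_i^*=x_i^*-\lambda_ix_i^*\le\varepsilon^*.\tag{3}$$

Let $m=\lfloor\ln(2k)/(2\eta^2)\rfloor+1$. Independently draw copies $C_1,\dots,C_m$ of a random feasible closure with error $v$, and uniform numbers $U_1,\dots,U_m\in[0,1]$. Define

$$F_r=\{j\in B[x^*]\cap C_r: U_r\le\lambda_j\},\qquad D_r=cl(F_r).$$

Each $D_r$ is contained in $C_r$, so it is feasible. Since $2ke^{-2\eta^2m}<1$, there is an outcome in which every break-point $j$ satisfies

$$\frac{|\{r:U_r\le\lambda_j\}|}{m}\le\lambda_j+\eta,\qquad \frac{|\{r:j\in F_r\}|}{m}\ge\lambda_j(x_j^*-v)-\eta .$$

Consider any node $i$. If $i\in D_r$, then $U_r\le\lambda_{j(i)}=\lambda_i$ by (1). If $j(i)\in F_r$, then $i\in D_r$. So the fraction of the closures $D_r$ that contain $i$ lies between $\lambda_ix_i^*-v-\eta$ and $\lambda_i+\eta$. By (3), the error is at most $v+\varepsilon^*+\eta$. Lemma 9 completes the proof. □

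## 4. Shrinking below the threshold

We now show that the loss $\varepsilon^*$ is unavoidable. The break-points will form a grid on a high-dimensional torus, and every other node will be required by a cluster of nearby break-points. A suitable random set rarely splits any given cluster. However, by concentration of measure, for any short list of large sets there is a cluster that meets nearly all of them.

The use of a high-dimensional grid is inspired by the induced-matching construction of Fischer et al. [6], where the exponent $1/\log\log k$ also appears.

### 4.1. A precedence graph on the torus

**Lemma 11.** *Let $0<\eta\le1/10$. There is $c>0$ such that, for all sufficiently large $K$, there exist a connected two-level graph $H$ and closures $(C_s)_{s\in Q}$ of $H$ with the following properties. The graph has at most $K$ sources, its node set $W$ satisfies $|W|\ge1/\eta$, and $|Q|\le K$. Moreover:*

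(a) *For uniform $s\in Q$ and every $i\in W$, we have $p-3\eta\le\Pr[i\in C_s]\le p-\eta$. Also, $|C_s|\le(p-\eta)|W|$ for every $s$.*

(b) *Let $C$ be a random closure of $H$ that respects a fixed partition with at most $\exp(K^{c/\ln\ln K})$ classes. If $\Pr[\,|C|>p|W|\,]\le\rho$, then for every real $\xi$,*

$$\max_{i\in W}|\Pr[i\in C]-\xi|\ \ge\ p(\xi-\rho)-3\eta .$$

**Proof.** Set

$$n=\Big\lfloor\frac{\ln K}{\ln\ln K}\Big\rfloor,\quad q=\lceil\sqrt n\,\rceil,\quad \Delta=\eta^{-3/2}+1,\quad \kappa=\frac{\eta^2}{32\pi^2\Delta^2},\quad m=\lfloor e^{\kappa n}\rfloor,\quad c=\frac\kappa2 .$$

Let $d$ be the Euclidean quotient metric on the torus $(\mathbb R/\mathbb Z)^n$, and let $Q=(q^{-1}\mathbb Z/\mathbb Z)^n$. For large $K$ we have $3\le q\le\ln K$, so $1/\eta\le|Q|\le K$.

The sources of $H$ are the points of $Q$. The sinks are all tuples $w=(u;z_1,\dots,z_m)$ of points of $Q$ with $d(u,z_r)\le\Delta$ for every $r$. We call $u$ the *base* of $w$. There is an arc to $w$ from each of $u,z_1,\dots,z_m$.

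Neighboring grid points occur in a common tuple, so $H$ is connected. Translations by elements of $Q$ are automorphisms of $H$. In particular, all sources are the base of equally many sinks, and hence every closure $C$ satisfies

$$|C\cap Q|/|Q|\le|C|/|W|.\tag{4}$$

*Proof of (a).* Let $g(z)=\sqrt{2/n}\,\sum_{l=1}^n\cos(2\pi z_l)$. For uniform $s\in Q$, the variable $g(s)$ is a sum of $n$ independent terms with mean $0$, variance $1/n$ and absolute value at most $\sqrt{2/n}$. By the Lindeberg central limit theorem, it converges in distribution to a standard normal variable $Z$. Choose $\theta$ with $\Pr[Z\ge\theta]=p-2\eta$, and define

$$C_s=cl(\{z\in Q: g(z-s)\ge\theta+\eta\}).$$

The normal density is less than $1/2$. So for large $K$ each source lies in $C_s$ with probability at least $p-3\eta$, and the same then holds for each sink.

For the upper bound it suffices to consider a sink $w=(u;z_1,\dots,z_m)$. If $w\in C_s$, then either $g(u-s)\ge\theta$, or $g(z_r-s)-g(u-s)\ge\eta$ for some $r$. This difference is a sum of $n$ independent terms of mean zero. Its $l$th term is at most $2\pi\sqrt{2/n}\,d_l$ in absolute value, where $d_l$ is the circular distance between the $l$th coordinates of $u$ and $z_r$. Since $\sum d_l^2\le\Delta^2$, Hoeffding's inequality gives

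$$\Pr[w\in C_s]\le\Pr[g(s)\ge\theta]+me^{-2\kappa n}=p-2\eta+o(1).$$

For large $K$ this is at most $p-\eta$. The closures $C_s$ are translates of one another, so their common size is $\sum_i\Pr[i\in C_s]\le(p-\eta)|W|$.

*A concentration estimate.* We claim that

$$F\subseteq Q,\ \ |F|\ge\eta|Q|\quad\Longrightarrow\quad|\{u\in Q:d(u,F)>\Delta\}|\le\eta|Q|.\tag{5}$$

Tile the torus by cubes of side $1/q$ centered at the points of $Q$. Every point of a cube is within distance $1/2$ of its center. Let $f$ be the distance to the union of the cubes centered in $F$.

The Poincaré inequality on the torus states that $\operatorname{Var}f\le(4\pi^2)^{-1}\mathbb E\|\nabla f\|_2^2$ for Lipschitz $f$. Our $f$ is $1$-Lipschitz and vanishes on a set of measure at least $\eta$. Thus $\eta(\mathbb Ef)^2\le\operatorname{Var}f\le1$. If $d(u,F)>\Delta$, then $f>\eta^{-3/2}$ on the whole cube of $u$. Markov's inequality now proves (5).

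*Proof of (b).* Let $\delta$ be the maximum in (b), and let $N$ be the number of classes. Call a closure *oversized* if it has more than $p|W|$ nodes. Draw $m$ independent copies $C^1,\dots,C^m$ of $C$, and let $y_i$ be the fraction that contain $i$.

We have $\ln N\le e^{\kappa(n+1)/2}=o(m)$, so $(2N+1)e^{-2\eta^2m}<1$ for large $K$. Nodes in the same class belong to the same closures. We may therefore fix an outcome in which $|y_i-\xi|\le\delta+\eta$ for all $i$, and at most $(\rho+\eta)m$ of the closures are oversized.

Call $C^r$ *large* if $|C^r\cap Q|\ge\eta|Q|$, and let $\lambda$ be the fraction of large closures. Averaging $y$ over $Q$ and using (4), we obtain

$$\xi-\delta-\eta\le\eta+p\lambda+(1-p)(\rho+\eta).\tag{6}$$

By (5) and averaging, some $u\in Q$ is within distance $\Delta$ of $C^r\cap Q$ for at least $(1-\eta)\lambda m$ indices $r$. For these indices choose $z_r\in C^r\cap Q$ with $d(u,z_r)\le\Delta$. For the others put $z_r=u$. The sink $w=(u;z_1,\dots,z_m)$ has $y_w\ge\lambda-\eta$, and so

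$$\lambda\le\xi+\delta+2\eta.\tag{7}$$

Substituting (7) into (6) gives $(1+p)\delta\ge(1-p)(\xi-\rho)-(3+p)\eta$. By (2), this implies $\delta\ge p(\xi-\rho)-3\eta$. □

### 4.2. The lower bound

**Theorem 12.** *For every $0<\eta<1$ there is $c>0$ such that the following holds for all sufficiently large $k$. There exist a two-level instance with unit weights and a vertex $x^*$ of $P(G,a,b)$ such that:*

1. *$x^*$ has at most $k$ break-points, and every partition of $V$ is compatible;*
2. *$v\le\eta$;*
3. *every partition $\mathcal S$ with at most $\exp(k^{c/\ln\ln k})$ classes has $v(\mathcal S)\ge\varepsilon^*-\eta$.*

*Consequently, $N(k,\varepsilon)\ge\exp(k^{\Omega(1/\log\log k)})$ for every fixed $0\le\varepsilon<\varepsilon^*$.*

**Proof.** Apply Lemma 11 with $\eta_0=\eta/10$ and $K=k$. Let $G=H$, with unit weights and $b=\lfloor p|W|\rfloor$. Let every coordinate of $x^*$ equal $\xi=b/|W|\in[p-\eta_0,p]$.

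The knapsack constraint and all precedence constraints are tight at $x^*$. Since $G$ is connected, they determine $x^*$, which is therefore a vertex. Its break-points are the sources.

By Lemma 11(a), the closures $C_s$ are feasible and cover $V$, so the working assumptions hold. A uniformly chosen $C_s$ has error at most $3\eta_0$, which proves statement 2. No feasible closure has more than $p|W|$ nodes. Proposition 5 and Lemma 11(b), with $\rho=0$, give

$$v(\mathcal S)\ge p(p-\eta_0)-3\eta_0\ge\varepsilon^*-\eta .$$

For the last assertion, take $\eta<(\varepsilon^*-\varepsilon)/2$. □

## 5. Shrinking and induced matchings

In Section 5.1 we turn graphs with many large induced matchings into instances that are hard to shrink. In Section 5.2 we show that, conversely, such instances exist only when such graphs do.

### 5.1. Lower bounds from induced matchings

We first observe that one knapsack constraint can confine the feasible closures to subsets of the members of any given list.

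**Lemma 13.** *Let $H$ be an acyclic transitive graph on $W$. Let $(C_\omega)_{\omega\in\Omega}$, with $|\Omega|\ge2$, be a finite family of closures covering $W$. Suppose that $x\in[0,1]^W$ satisfies the precedence constraints and that, for uniform $\omega$,*

$$0\le\Pr[i\in C_\omega]-x_i\le\sigma\qquad\forall i\in W.\tag{8}$$

*Then $H$ and $x$ extend to an instance $(G,a,b)$ and a point $x^*\in P(G,a,b)$ with $v\le\sigma$ and at most $|B[x]|+|\Omega|$ break-points. Every feasible closure $C$ of this instance satisfies $C\cap W\subseteq C_\omega$ for some $\omega$.*

**Proof.** For each $\omega$, add a node $e_\omega$ and the arcs $(i,e_\omega)$ for all $i\in W\setminus C_\omega$. The graph remains transitive because $C_\omega$ is a closure. Give the new nodes weight $1$ and the old nodes weight $0$. Put $b=|\Omega|-1$ and $x^*_{e_\omega}=1-1/|\Omega|$.

By (8), $x^*$ satisfies the new precedence constraints, and $ax^*=b$. The break-points in $W$ do not change. A feasible closure omits some $e_\omega$, so its intersection with $W$ lies in $C_\omega$. Finally, the closures $C_\omega\cup\{e_{\omega'}:\omega'\ne\omega\}$ are feasible and cover all nodes, and a uniformly chosen one has error at most $\sigma$. □

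**Lemma 14.** *Suppose that a bipartite graph with $n$ vertices on each side is the edge-disjoint union of $t\ge1$ induced matchings, each with exactly $\gamma n\ge1$ edges. Let $m\ge1$ be an integer. Then there exist a two-level graph $H$, closures $C_0,\dots,C_t$, and a point $x$ with at most $2n$ break-points that satisfy the hypotheses of Lemma 13 with $\sigma=m/t$ and have the following property.*

*Let $(C,\iota)$ be a random pair in which $\iota\in\{0,\dots,t\}$ and $C\subseteq C_\iota$ is a closure. Suppose that $C$ has error at most $\delta$ with respect to $x$, and respects a fixed partition with $N$ classes. If $\eta>0$ and $2nN<e^{2\eta^2m}$, then there is a set $S\subseteq\{0,\dots,t\}$ with $|S|\le m$ and*

$$\gamma-\frac1t-\delta-2\eta\ \le\ \min\{2\delta,\ \gamma\Pr[\iota\in S]\}.\tag{9}$$

**Proof.** Let $L$ and $R$ be the two sides, and discard the isolated vertices of $R$. Let the matching $M_i$ cover $L_i\subseteq L$ and $R_i\subseteq R$, and put $L_0=R_0=\emptyset$. For $u\in L$, let $I_u=\{i:u\in L_i\}$, and let $M_i(u)$ be the partner of $u$ in $M_i$.

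The sources of $H$ are the vertices of $L\cup R$. For each $u\in L$ and each $T\subseteq I_u$ with $|T|\le m$ there is a sink $(u,T)$. It receives arcs from $u$ and from the vertices $M_i(u)$, $i\in T$. With degrees taken in the bipartite graph, define

$$C_i=cl((L\setminus L_i)\cup R_i),\qquad x_u=x_{(u,T)}=1-\frac{\deg u}{t+1},\qquad x_w=\frac{\deg w}{t+1}\quad(w\in R).$$

The closures $C_i$ cover $H$. If $uw$ is an edge, then exactly one matching covers both $u$ and $w$. This gives the standard inequality $\deg u+\deg w\le t+1$ (see [7]), that is, $x_w\le x_u$. So $x$ satisfies the precedence constraints, and only the sources are break-points.

Because the matchings are induced,

$$(u,T)\in C_i\iff i\notin I_u\ \text{ or }\ i\in T.\tag{10}$$

The difference in (8) is therefore $0$ at a source and $|T|/(t+1)$ at the sink $(u,T)$.

Now draw $m$ independent copies $(C^r,\iota_r)$ of $(C,\iota)$. Since $(nN+1)e^{-2\eta^2m}<1$, we may fix an outcome with two properties:

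- The average of $|C^r\cap R|/n$ is at least $\mathbb E|C\cap R|/n-\eta$, and hence at least $\gamma-1/t-\delta-\eta$.
- For every class $Y$ and every $u\in L$, the frequency of the event $\{Y\subseteq C,\ \iota\in I_u\}$ exceeds its probability by at most $\eta$.

Put $S=\{\iota_1,\dots,\iota_m\}$ and $o_u=(u,S\cap I_u)$, and let

$$\Phi=\frac1n\sum_{u\in L}\Pr[o_u\in C,\ \iota\in I_u].$$

Every $w\in C^r\cap R$ belongs to $R_{\iota_r}$. Its partner $u$ in $M_{\iota_r}$ satisfies $\iota_r\in I_u$ and $o_u\in C^r$. Distinct vertices $w$ have distinct partners, so the two properties give $\Phi\ge\gamma-1/t-\delta-2\eta$.

We bound $\Phi$ from above in two ways. First, $\iota\in I_u$ implies $u\notin C$, while $u\in C$ implies $o_u\in C$. Each summand is thus at most $\Pr[o_u\in C]-\Pr[u\in C]\le2\delta$. Second, by (10), the event in each summand implies $\iota\in S$. Each index belongs to at most $\gamma n$ of the sets $I_u$, so $\Phi\le\gamma\Pr[\iota\in S]$. □

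**Theorem 15.** *Let $0<\gamma\le1$ and $0\le\varepsilon<\gamma/3$, and put $\eta=(\gamma-3\varepsilon)/10$. For every $n\ge1$,*

$$\ln N(\lfloor4n/\gamma\rfloor,\varepsilon)\ \ge\ 2\eta^2\lfloor\eta\,RS(n,\gamma)\rfloor-\ln(2n).$$

**Proof.** Let $t=RS(n,\gamma)$ and $m=\lfloor\eta t\rfloor$. We may assume $m\ge1$, so that $1/t\le\eta$. Apply Lemma 14 with density $\lceil\gamma n\rceil/n\ge\gamma$, and then Lemma 13. We obtain an instance with $v\le\eta$ and at most $2n+t+1\le4n/\gamma$ break-points.

Suppose that it has an $\varepsilon$-safe partition with $N$ classes, where $2nN<e^{2\eta^2m}$. Take a random feasible closure that respects the partition and has error at most $\delta=\varepsilon+\eta$. Its restriction to $H$ lies in some $C_\iota$. Now (9) gives $\gamma\le3\delta+3\eta=3\varepsilon+6\eta$, a contradiction. □

### 5.2. Upper bounds from induced matchings

The main step is a one-sided sparsification of coverage functions. The proof starts with the usual sampling bound for small sets (see, for example, [4]). It then removes elements from the sampled sets until no set of any size is met too often.

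**Lemma 16.** *Let $0<\varepsilon\le1$ and $t=RS(2k,\varepsilon^4/648)$. Let $F$ be a random subset of a set $B$ with $|B|\le k$, and put $f(T)=\Pr[F\cap T\ne\emptyset]$. There are sets $F_1',\dots,F_m'$, each contained in a possible value of $F$, with $m=O(\varepsilon^{-6}\,t\ln(2+k/t))$, such that the fraction $f'(T)$ of these sets that meet $T$ satisfies*

$$f'(\{j\})\ge f(\{j\})-\varepsilon\quad\forall j\in B,\qquad f'(T)\le f(T)+\varepsilon\quad\forall T\subseteq B.$$

**Proof.** Put $\eta=\varepsilon^2/9$, so that $t=RS(2k,\eta^2/8)$. Let $h=\lfloor4t/\eta\rfloor+1$ and $s=2h$. Then $t\le s\le10t/\eta$.

*Step 1: Sampling.* At most $\binom{k+s}{s}\le(e(1+k/s))^s$ subsets of $B$ have size at most $s$. Let $m=\lceil s\eta^{-2}\ln(e(1+k/s))\rceil$, which is of the required order. By Hoeffding's inequality there are values $F_1,\dots,F_m$ of $F$ such that

$$\Big|\,\frac{|\{r:F_r\cap T\ne\emptyset\}|}{m}-f(T)\Big|\le\eta\qquad\text{whenever }|T|\le s.\tag{11}$$

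A *pruning* replaces each $F_r$ by a subset. It is *admissible* if every $T\subseteq B$ meets at most $(f(T)+2\eta)m$ of the new sets. The *loss* of $j$ is the number of sets from which $j$ is removed.

Fix a probability vector $\mu$ on $B$. In the next two steps we find an admissible pruning whose $\mu$-average loss is at most $\eta m$.

*Step 2: Packing thin maps.* Replace each $j$ by $\lfloor k\mu_j\rfloor+1$ copies. This gives a set $\tilde B$ with at most $2k$ elements. Let $\tilde F_r$ consist of all copies of the elements of $F_r$. An *incidence* is a pair $(j,r)$ with $j\in\tilde F_r$.

A map $\varphi:U\to\tilde B$, where $U\subseteq[m]$, is *thin* if:

- $|U|\ge\eta m$, and $\varphi(r)\in\tilde F_r$ for every $r\in U$;
- each value of $\varphi$ belongs to $\tilde F_{r'}$ for at most $m/s$ indices $r'\in U$.

The map *uses* the incidences $(\varphi(r),r)$. We claim that a family of thin maps using pairwise disjoint sets of incidences has fewer than $\eta k$ members.

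Otherwise, take $\ell=\lceil\eta k\rceil\le k$ such maps $\varphi_u:U_u\to\tilde B$, $u\in[\ell]$. Choose $r_1,\dots,r_h\in[m]$ independently and uniformly. Call $(u,i)$ *good* if $r_i\in U_u$ and there is no $i'\ne i$ with $r_{i'}\in U_u$ and $\varphi_u(r_i)\in\tilde F_{r_{i'}}$. Each pair is good with probability at least $\eta(1-h/s)=\eta/2$. Fix an outcome with at least $\eta\ell h/2$ good pairs, and define edge sets between $[\ell]$ and $\tilde B$ by

$$M_i=\{(u,\varphi_u(r_i)):(u,i)\text{ is good}\}.$$

Each $M_i$ is a matching, because the maps use disjoint incidences. Suppose that both ends of an edge $(u,j)\in M_i$ are covered by $M_{i'}$, where $i'\ne i$. Then $r_{i'}\in U_u$ and $j\in\tilde F_{r_{i'}}$, so $(u,i)$ is not good. Hence the matchings are edge-disjoint, and each is induced in their union.

Since $|M_i|\le\ell$, at least $\eta h/4>t$ of the matchings have at least $\eta\ell/4\ge(\eta^2/8)\,2k$ edges. After deleting surplus edges and adding isolated vertices, this contradicts the definition of $t$. The claim follows.

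*Step 3: Pruning.* Take a maximal family as in Step 2, and delete all the incidences it uses. There are at most $\eta km$ of them. Keep $j$ in $F_r$ if the incidence of some copy of $j$ with $r$ survives. Removing $j$ from one set requires at least $k\mu_j$ deletions, so the $\mu$-average loss is at most $\eta m$.

Suppose that some $T$ meets more than $(f(T)+2\eta)m$ of the pruned sets. Start with $T_0=\emptyset$. As long as some $j\in T$ belongs to more than $m/s$ of the original sets $F_r$ that miss $T_0$, add $j$ to $T_0$. This ends with $|T_0|\le s$. By (11), $T_0$ meets at most $(f(T)+\eta)m$ original sets.

Let $U$ be the set of indices $r$ for which the pruned set meets $T$ and the original set misses $T_0$. Then $|U|>\eta m$. For $r\in U$, let $\varphi(r)$ be a copy of an element of $T$ whose incidence with $r$ survives. The stopping rule for $T_0$ shows that $\varphi$ is thin. This contradicts maximality, so the pruning is admissible.

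*Step 4: Removing the dependence on $\mu$.* There are finitely many prunings. By the minimax theorem, there is a random admissible pruning under which every $j$ has expected loss at most $\eta m$. Let $F_r'$ consist of the elements of $F_r$ that this pruning removes from $F_r$ with probability at most $\sqrt\eta$.

Each $j$ then has loss at most $\sqrt\eta\,m$, so (11) gives $f'(\{j\})\ge f(\{j\})-\eta-\sqrt\eta$. If $T$ meets $F_r'$, then it meets the $r$th randomly pruned set with probability at least $1-\sqrt\eta$. Therefore $(1-\sqrt\eta)f'(T)\le f(T)+2\eta$, and so $f'(T)\le f(T)+2\eta+\sqrt\eta$. Both errors are at most $3\sqrt\eta=\varepsilon$. □

**Theorem 17.** *Let $0<\varepsilon\le1$ and $t=RS(2k,\varepsilon^4/648)$. Then, with an absolute implied constant,*

$$\ln N(k,\varepsilon)=O\big(\varepsilon^{-6}\,t\ln(2+k/t)\big).$$

**Proof.** Let $C$ be a random feasible closure with error $v$. Apply Lemma 16 to $F=C\cap B[x^*]$. The closures $D_r=cl(F_r')$ are feasible, and the fraction that contain a node $i$ is $f'(B[x^*,i])$. By (1),

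$$x_i^*-v-\varepsilon\le f'(\{j(i)\})\le f'(B[x^*,i])\le\Pr[i\in C]+\varepsilon\le x_i^*+v+\varepsilon .$$

Now apply Lemma 9, noting that $\ln k\le t\ln(2+k/t)$. □

Theorems 8, 15 and 17 together give the following.

**Corollary 1.** *For every fixed $\varepsilon>0$, we have $N(k,\varepsilon)=2^{o(k)}$. Moreover,*

$$\lim_{\varepsilon\downarrow0}\ \limsup_{k\to\infty}\frac{\ln\ln N(k,\varepsilon)}{\ln k}\ =\ \lim_{\gamma\downarrow0}\ \limsup_{n\to\infty}\frac{\ln RS(n,\gamma)}{\ln n}.$$

## 6. Shrinking at the threshold

It remains to show that the exponent in Theorem 10 must grow as $\eta\to0$. We use Lemma 14 to force a small partition to concentrate its closures on few indices. We then add many copies of the torus graph, so that any such concentration leaves one copy short of capacity.

**Theorem 18.** *There is an absolute constant $c>0$ such that, for every $0<\eta\le1/200$ and all $k$ sufficiently large in terms of $\eta$,*

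$$N(k,\varepsilon^*+\eta)\ge k^{\,c/(\eta\ln(1/\eta))}.$$

**Proof.** Define $\tau$ by $1/\tau=\lfloor1/(100\eta)\rfloor$. Then $100\eta\le\tau\le200\eta$ and $\tau\le1/2$. Let $m$ be a large multiple of $1/\tau$, and put

$$t=20m^2-1,\qquad n=K=\lceil e^{\sqrt m}\,\rceil,\qquad\eta_0=\tau/1000 .$$

*The instance.* By Theorem 8(b), $RS(n,0.45)\ge t$ for large $m$. Apply Lemma 14 with these $n$, $t$, $m$ and with $\gamma=\lceil0.45n\rceil/n$. This gives a graph $H^0$, a point $x^0$ and closures $C_0^0,\dots,C_t^0$.

Let $H$ and $(C_s)_{s\in Q}$ be given by Lemma 11 for $\eta_0$ and $K$. For large $m$, part (b) of that lemma applies to every partition with at most $e^m$ classes.

Split $\{0,\dots,t\}$ into $20m$ blocks of size $m$. Let $\mathcal J$ be the family of all unions of exactly $20\tau m$ blocks, so that $|\mathcal J|\le(e/\tau)^{20\tau m}$. Form the disjoint union of $H^0$ and one copy $H^J$ of $H$ for each $J\in\mathcal J$. For $(i,s)\in\{0,\dots,t\}\times Q$, define a closure consisting of:

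- the set $C_i^0$ in $H^0$;
- all of $H^J$, for each $J$ containing $i$;
- the copy of $C_s$ in $H^J$, for each $J$ not containing $i$.

Let $x$ equal $x^0$ on $H^0$, and let it equal $\xi=\tau+(1-\tau)(p-3\eta_0)$ on every $H^J$. Each $J$ contains a fraction $\tau$ of the indices. Hence (8) holds with $\sigma=\max\{m/t,2\eta_0\}$, which is $2\eta_0$ for large $m$. Lemma 13 gives an instance with $v\le0.002\tau$. For large $m$, its number of break-points is at most

$$2n+|\mathcal J|K+(t+1)K\le(e/\tau)^{21\tau m}.\tag{12}$$

*Small partitions are not safe.* Let $\mathcal S$ be a compatible partition with at most $e^{m/10^4}$ classes, and put $\delta=v(\mathcal S)$. We show that $\delta>\varepsilon^*+0.012\tau$. This implies $\delta>v+\varepsilon^*+\eta$.

The inequality is clear if $\delta>0.18$, so assume $\delta\le0.18$. Take a random feasible closure that respects $\mathcal S$ and has error $\delta$. By Lemma 13, its restriction to the disjoint union lies in one of the listed closures. Let $(\iota,s)$ be the index of such a closure.

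Apply (9) on $H^0$, with $1/100$ in place of $\eta$. This is allowed because $2ne^{m/10^4}<e^{2m/10^4}$ for large $m$. We obtain a set $S$ of at most $m$ indices with

$$\gamma\Pr[\iota\in S]\ge\gamma-1/t-0.2\ge\gamma/2 .$$

At least $19m$ blocks miss $S$, and $\iota$ lies in their union with probability at most $1/2$. Let $J\in\mathcal J$ be the union of the $20\tau m$ least likely of these blocks. Then $\Pr[\iota\in J]\le10\tau/19$.

Whenever $\iota\notin J$, the closure contains at most a fraction $p$ of the nodes of $H^J$. Since $\xi\ge p+(1-p)\tau-3\eta_0$, Lemma 11(b) gives

$$\delta\ \ge\ p\Big(\xi-\frac{10\tau}{19}\Big)-3\eta_0\ \ge\ \varepsilon^*+p\Big(1-p-\frac{10}{19}\Big)\tau-5\eta_0\ \ge\ \varepsilon^*+0.019\tau ,$$

as required.

*Choice of $m$.* Given a large $k$, take the largest multiple $m$ of $1/\tau$ for which the right side of (12) is at most $k$. Then $m\ge\ln k/(22\tau\ln(e/\tau))$, and we have shown that $N(k,\varepsilon^*+\eta)>e^{m/10^4}$. The theorem follows because $\tau\ln(e/\tau)\le200\eta\ln(1/\eta)$. □

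Since $N(k,\varepsilon)$ is nonincreasing in $\varepsilon$, Theorems 10 and 18 yield the threshold.

**Corollary 2.** *For fixed $\varepsilon\ge0$, the function $N(k,\varepsilon)$ is bounded by a polynomial in $k$ if and only if $\varepsilon>3-2\sqrt2$.*

## 7. Final remarks

The worst-case size $2^k-1$ of the canonical partition of [5] can be reduced to $2^{o(k)}$ at any fixed positive tolerance. It can be made polynomial only by accepting an error larger than $3-2\sqrt2$.

These are worst-case statements about node contraction under the $\ell_1$ normalization of [5]. They leave room for better rules on structured graphs, such as those of open pit mines. Our upper bounds start from a point of the integer hull nearest to $x^*$, so they do not provide fast shrinking algorithms. The restriction to unit weights and to vertices of the relaxation is proved only in Theorem 12. The instances of Theorems 15 and 18 use weights in $\{0,1\}$ and general points of the relaxation.

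Two quantitative questions remain. The first is the correct exponent at tolerance $\varepsilon^*+\eta$, which lies between $\Omega(1/(\eta\log(1/\eta)))$ and $O(1/\eta^2)$. The second is whether $N(k,\varepsilon^*)$ is quasi-polynomial in $k$.

## References

[1] I. Althöfer, On sparse approximations to randomized strategies and convex combinations, Linear Algebra Appl. 199 (1994) 339–355.

[2] N. Boland, A. Bley, C. Fricke, G. Froyland, R. Sotirov, Clique-based facets for the precedence constrained knapsack problem, Math. Program. 133 (2012) 481–511.

[3] E.A. Boyd, Polyhedral results for the precedence-constrained knapsack problem, Discrete Appl. Math. 41 (1993) 185–201.

[4] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, E. Tani, A. Tomkins, Sketching intersection profiles: A simple proof and three applications, arXiv:2606.13182, 2026.

[5] D. Espinoza, M. Goycoolea, E. Moreno, The precedence constrained knapsack problem: Separating maximally violated inequalities, Discrete Appl. Math. 194 (2015) 65–80.

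[6] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky, Monotonicity testing over general poset domains, in: Proceedings of STOC 2002, pp. 474–483.

[7] J. Fox, H. Huang, B. Sudakov, On graphs decomposable into induced matchings of linear sizes, Bull. Lond. Math. Soc. 49 (2017) 45–57.

[8] A. Goel, M. Kapralov, S. Khanna, On the communication and streaming complexity of maximum bipartite matching, in: Proceedings of SODA 2012, pp. 468–485.

[9] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[10] G. Kobeaga, M. Merino, J.A. Lozano, On solving cycle problems with branch-and-cut: Extending shrinking and exact subcycle elimination separation algorithms, Ann. Oper. Res. (2021), doi:10.1007/s10479-021-04210-0.

[11] R.J. Lipton, N.E. Young, Simple strategies for large zero-sum games with applications to complexity theory, in: Proceedings of STOC 1994, pp. 734–740.

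[12] M. Padberg, G. Rinaldi, Facet identification for the symmetric traveling salesman polytope, Math. Program. 47 (1990) 219–257.

[13] K. Park, S. Park, Lifting cover inequalities for the precedence-constrained knapsack problem, Discrete Appl. Math. 72 (1997) 219–241.

[14] I.Z. Ruzsa, E. Szemerédi, Triple systems with no six points carrying three triangles, in: Combinatorics (Keszthely, 1976), Vol. II, North-Holland, 1978, pp. 939–945.

[15] R.L.M.J. van de Leensel, C.P.M. van Hoesel, J.J. van de Klundert, Lifting valid inequalities for the precedence constrained knapsack problem, Math. Program. 86 (1999) 161–185.
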